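# Limit Laws of Maxima of Gaussian Processes with Correlations of Order $1/\log t$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_n$, $n\in\mathbb N$, be stationary Gaussian processes whose correlation functions $r_n$ satisfy Seleznjev's uniform local conditions. Tan, Hashorva and Peng (2012) found the limit law of $\sup_{t\in[0,T(n)]}|X_n(t)|$ when $r_n(t)\log t$ tends uniformly to a positive constant. We remove this convergence assumption. Suppose that $r_n(t)\log t$ is uniformly bounded at infinity or, more generally, that $r_n$ vanishes uniformly at infinity and $r_n\log T(n)$ has bounded square-exponential means of every order off a small set. Then the classically normalised maxima are tight, and every limit law is a Gumbel mixture, given by a Gaussian multiplicative chaos that is read off from the spectral measures. In this class we determine exactly which laws occur, and show that the law of Tan, Hashorva and Peng arises if and only if $r_n\log T(n)$ converges in mean to a constant. No single order of square-exponential means suffices for the classification.

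## 1 Introduction

We call a Gaussian process standard if it has mean zero, unit variance and continuous paths. Consider a standard stationary Gaussian process $\{X(t),t\ge0\}$ whose correlation function obeys $r(t)=1-|t|^\alpha+o(|t|^\alpha)$ as $t\to0$, with $\alpha\in(0,2]$, and Berman's condition $r(t)\log t\to0$ as $t\to\infty$. Then $a_T(\sup_{[0,T]}X-b_T)$ has the Gumbel limit law $\exp(-e^{-x})$, where
$$a_T=\sqrt{2\log T},\qquad b_T=a_T+a_T^{-1}\log\big(\mathcal H_\alpha(2\pi)^{-1/2}a_T^{2/\alpha-1}\big)$$
and $\mathcal H_\alpha\in(0,\infty)$ is Pickands' constant; see Leadbetter et al. (1983) or Piterbarg (1996).

Seleznjev (1991) studied sequences $\{X_n(t),t\ge0\}$ of standard stationary Gaussian processes, with correlation functions $r_n$, on intervals $[0,T]$ with $T=T(n)\to\infty$. His local conditions are:

- **(A1)** $r_n(t)=1-c_n|t|^\alpha+\varepsilon_n(t)|t|^\alpha$, where $\alpha\in(0,2]$, $c_n\to1$, and $\sup_n|\varepsilon_n(t)|\to0$ as $t\to0$;
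- **(A2)** $\sup\{|r_n(t)|:\varepsilon\le t\le T(n),\,n\in\mathbb N\}<1$ for each $\varepsilon>0$.

Let $\mathcal W$ be a standard normal variable, $\Psi(v)=\mathbb P\{\mathcal W>v\}$ and $\mu(v)=\mathcal H_\alpha v^{2/\alpha}\Psi(v)$. Seleznjev proved that (A1) and (A2) imply, for fixed $h>0$ and any $v_n\to\infty$,
$$\mathbb P\Big\{\sup_{t\in[0,h]}|X_n(t)|>v_n\Big\}\sim2h\mu(v_n).\tag{1.1}$$
He also found the limit law of the maximum under a uniform Berman condition. Tan et al. (2012) passed to strong dependence. To state their main theorem, put
$$M_n^\pm=a_T\Big(\sup_{t\in[0,T]}(\pm X_n(t))-b_T\Big),\qquad M_n=\max(M_n^+,M_n^-).$$

**Theorem A.** *Assume (A1), (A2) and*

- **(B1)** *$r_n(t)\log t\to r\in(0,\infty)$ as $t\to\infty$, uniformly in $n$.*

*Then, uniformly in $x$,*
$$\mathbb P\{M_n\le x\}\to\Lambda_r(x):=\mathbb E\exp\big(-2e^{-x-r}\cosh(\sqrt{2r}\,\mathcal W)\big).$$

The one-sided prototype of Theorem A is due to Mittal and Ylvisaker (1975). Leadbetter et al. (1978) and Mittal (1979) obtained the Gumbel law when Berman's condition holds only on average or off a small set. McCormick (1980) and Ho and McCormick (1999) treated correlations that are constant on $[0,T]$ up to a mean error $o(1/\log T)$. Recently, Li and Muirhead (2026) proved a normal limit when $r(t)\log t\to\infty$ and $r$ is asymptotically flat.

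In all these theorems, long range dependence contributes at most one normal variable to the limit. Mittal and Ylvisaker (1975) showed by examples that irregular correlations can produce other laws. We know of no description of the possible limits, even for a single process with $r(t)=O(1/\log t)$.

This paper gives such a description, for a class of correlations that includes this case. The main observation is that positive definiteness forces these correlations to be almost periodic on the scale that matters: in mean square on $[0,T]$, the function $r_n\log T$ is close to a sum of boundedly many oscillations with slowly changing amplitudes. We do not treat the regime $r_n(t)\log t\to\infty$.

Section 2 states the results, and Section 3 contains the lemmas and proofs.

## 2 Main Results

We replace (B1) by the following two assumptions.

- **(C1)** $\sup_n|r_n(t)|\to0$ as $t\to\infty$.
- **(C2)** There are $\beta\in(0,1)$ and Borel sets $E_n$ of Lebesgue measure at most $T^\beta$ such that, for every $A>0$,
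$$\limsup_{n\to\infty}\frac1T\int_{[0,T]\setminus E_n}\exp\big(A(r_n(t)\log T)^2\big)\,dt<\infty.\tag{2.1}$$

Both hold, with $E_n=[0,\sqrt T]$, if for some $\kappa\in[0,\infty)$ we have

- **(B$_\kappa$)** $\limsup_{t\to\infty}\sup_n|r_n(t)|\log t\le\kappa$.

We first define the limit laws. Let $\Gamma$ be the discrete group of rational sequences with finitely many non-zero terms, with unit vectors $e_1,e_2,\dots$. Its character group $\mathbb G$ is compact and metrisable, and it is connected because $\Gamma$ is torsion-free. We write $\mathbb R\times\mathbb G$ additively and equip $D=[0,1]\times\mathbb G$ with the product $dy$ of Lebesgue measure and Haar probability measure. The first coordinate will record the time $t/T$, and the second the phases of the oscillations.

Let $\nu$ be a symmetric Radon measure on $\mathbb R\times\Gamma$, of total mass $|\nu|\le\infty$. A *box* is a set $C=[-R,R]\times\Phi$ with $\Phi\subset\Gamma$ finite and symmetric. Let $G_C$ be the continuous centred stationary Gaussian field on $\mathbb R\times\mathbb G$ with covariance
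$$K_C(s,g)=\int_Ce^{i\tau s}g(\gamma)\,\nu(d\tau,d\gamma),$$
and put
$$Z_C^\pm=\int_D\exp\big(\pm G_C(y)-\nu(C)/2\big)\,dy.\tag{2.2}$$
For finite $\nu$ we write $K_\nu$ and $G_\nu$ for the covariance and the field obtained with $C=\mathbb R\times\Gamma$.

Let $\mathcal N$ be the class of those $\nu$ for which $\sup_C\int_D\exp(AK_C^2)\,dy<\infty$ for every $A>0$. It contains all finite symmetric measures. For $\nu\in\mathcal N$, take boxes $C_j\uparrow\mathbb R\times\Gamma$ and realise the fields $G_{C_j}$ with independent increments in $j$. Then $Z^\pm_{C_j}$ are positive martingales. Their limits $Z^\pm_\nu$ are total masses of Gaussian multiplicative chaos in the sense of Kahane (1985). Set
$$\Lambda_\nu(x_+,x_-)=\mathbb E\exp\big(-e^{-x_+}Z_\nu^+-e^{-x_-}Z_\nu^-\big),\qquad\Lambda_\nu(x)=\Lambda_\nu(x,x).$$
The measure $\nu=2r\delta_{(0,0)}$ gives $\Lambda_r$.

Next we attach a measure $\nu$ to the processes. Let $F_n$ be the spectral measure of $X_n$, and put $m_n=2(\log T)F_n$. We call a symmetric Radon measure $\nu$ a *profile* if there are $\mathbb Q$-linear maps $\omega_n:\Gamma\to\mathbb R$ with the following properties.

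- **(P1)** $T|\omega_n(\gamma)|\to\infty$ for each $\gamma\ne0$.
- **(P2)** For each $\gamma$, the image $\nu_{n,\gamma}$ of $m_n$ under $\lambda\mapsto T(\lambda-\omega_n(\gamma))$ converges vaguely to $\nu(\cdot\times\{\gamma\})$.
- **(P3)** With $S_n(C)=\{\omega_n(\gamma)+\tau/T:(\tau,\gamma)\in C\}$,
$$\inf_C\limsup_{n\to\infty}\sup_\lambda m_n\big([\lambda,\lambda+1/T]\setminus S_n(C)\big)=0.$$

A profile thus lists the spectral peaks of width $1/T$ and mass of order $1/\log T$, together with the rational relations among their locations.

**Theorem 2.1.** *Assume (A1), (A2), (C1) and (C2).*

*(i) Every subsequence has a further subsequence along which a profile exists. Every profile $\nu$ lies in $\mathcal N$, and $|\nu|\le2\kappa$ under (B$_\kappa$).*

*(ii) If $\nu$ is a profile, then*
$$\lim_{n\to\infty}\sup_{x_+,x_-}\big|\mathbb P\{M_n^+\le x_+,\,M_n^-\le x_-\}-\Lambda_\nu(x_+,x_-)\big|=0.$$
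*In particular, $M_n$ has the limit law $\Lambda_\nu(x)$.*

**Remarks 2.1.** (a) If $u_n\to\infty$ and $T\mu(u_n)\to\theta\in(0,\infty]$, then $a_T(u_n-b_T)\to-\log\theta$. Hence (ii) gives $\mathbb P\{\sup_{[0,T]}|X_n|\le u_n\}\to\Lambda_\nu(-\log\theta)$.

(b) Assume (A1), (A2), and that $r_n(t)\log t-r\cos\lambda t\to0$ as $t\to\infty$, uniformly in $n$, where $r,\lambda>0$. Then $M_n$ has the limit law
$$\mathbb E\exp\big(-2e^{-x-r}\mathcal B(\sqrt{2r}\,\mathcal R)\big).$$
Here $\mathcal B(z)=\frac1{2\pi}\int_0^{2\pi}e^{z\cos\phi}d\phi$ is the modified Bessel function of order zero, and $\mathcal R$ is the length of a standard normal vector in $\mathbb R^2$. This is checked after the proof of Theorem 2.1.

All the laws allowed by Theorem 2.1 occur.

**Theorem 2.2.** *Fix $\alpha\in(0,2]$.*

*(i) The limit laws of $M_n$ under (A1), (A2), (C1) and (C2) are exactly the laws $\Lambda_\nu$ with $\nu\in\mathcal N$.*

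*(ii) The limit laws under (A1), (A2) and (B$_\kappa$) are exactly the laws $\Lambda_\nu$ with $|\nu|\le2\kappa$. There is a single process $X_n=X$ satisfying these conditions that attains each of these laws along a suitable sequence $T(n)$.*

We can also say when the conclusion of Theorem A holds.

**Theorem 2.3.** *Assume (A1), (A2), (C1) and (C2), and let $r\ge0$. Then $M_n$ has the limit law $\Lambda_r$ if and only if*
$$\frac1T\int_0^T|r_n(t)\log T-r|\,dt\to0.\tag{2.3}$$

**Remark 2.2.** Assumption (B1) implies (C1), (C2) and (2.3), so Theorem A is a special case. The sufficiency of (2.3) is in the spirit of McCormick (1980). The main point of Theorem 2.3 is its necessity.

Finally, "every $A$" in (C2) cannot be replaced by any fixed $A$.

**Proposition 2.4.** *For each $\alpha\in(0,2]$ and $A>0$ there are $T(n)\to\infty$ and processes satisfying (A1), (A2), (C1), and (2.1) for this $A$ with $E_n=[0,\sqrt T]$, such that $M_n$ has a limit law different from every $\Lambda_\nu$, $\nu\in\mathcal N$.*

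## 3 Further Results and Proofs

Put $L=2\log T$ and $u=b_T$. Then $u^2\sim L$, $T\mu(u)\to1$, and $\mu(u+z/u)/\mu(u)\to e^{-z}$ locally uniformly in $z$. We write
$$\|f\|_p^p=\frac1T\int_0^T|f(t)|^p\,dt,\qquad\hat m(t)=\int e^{i\lambda t}m(d\lambda),\qquad J_k=\Big[\frac kT,\frac{k+1}T\Big),\quad k\in\mathbb Z.$$
The letter $c$ denotes positive constants that may change from line to line.

We have $\hat m_n=Lr_n$. Use $|\hat m_n|\le L$ on $E_n$, and the inequality $z^{2p}\le p!A^{-p}e^{Az^2}$ elsewhere. Then (C2) gives, for every $A>0$, a finite $c_A$ with
$$\limsup_n\|\hat m_n\|_{2p}^{2p}\le c_A\,p!\,A^{-p},\qquad p\in\mathbb N.\tag{3.1}$$

For a box $C=[-R,R]\times\Phi$ we may take
$$G_C(s,g)=\operatorname{Re}\sum_{\gamma\in\Phi}G_\gamma(s)g(\gamma),\tag{3.2}$$
where the $G_\gamma$ are independent, circularly symmetric, complex stationary Gaussian processes with spectral measures $2\nu(\cdot\times\{\gamma\})$ restricted to $[-R,R]$. They have smooth paths, and $G_\gamma=0$ if $\nu(\mathbb R\times\{\gamma\})=0$.

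**Lemma 3.1.** *Let $\nu\in\mathcal N$. Then $Z^\pm_{C_j}\to Z^\pm_\nu$ in $L^2$, and $\Lambda_\nu=\lim_j\Lambda_{\nu|C_j}$ is a continuous distribution function that does not depend on the choice of the $C_j$. If $\nu$ is finite, $Z_\nu^\pm$ is given by (2.2) with $C=\mathbb R\times\Gamma$.*

*Proof.* The martingales are bounded in $L^2$, since
$$\mathbb E(Z_C^\pm)^2=\iint_{D^2}e^{K_C(y-y')}dy\,dy'\le2\int_De^{K_C}dy.$$
By Jensen's inequality $\Lambda_{\nu|C}$ increases with $C$. Hence $\Lambda_\nu=\sup_C\Lambda_{\nu|C}$.

Omitting finitely many increments of the field changes $Z_\nu^\pm$ by a positive finite factor, because the increments are continuous and $D$ is compact. So $\{Z_\nu^\pm=0\}$ is a tail event, and it is null since $\mathbb EZ_\nu^\pm=1$. Therefore $\Lambda_\nu$ is a continuous distribution function.

For finite $\nu$, the variable $Z^\pm_{C_j}$ is the conditional expectation of $\int_D\exp(\pm G_\nu-|\nu|/2)\,dy$ given the first $j$ increments. Martingale convergence gives the last claim. $\square$

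The first two parts of the next lemma are classical; see the majorant principles in Montgomery (1994, Chapter 7). The third part shows that many small spectral peaks cannot matter unless high moments are large.

**Lemma 3.2.** *There is an absolute constant $c_0$ such that, for finite measures $m'\le m$ on $\mathbb R$ and $p\in\mathbb N$:*

*(a) $c_0^{-1}\|\hat m\|_2^2\le\sum_km(J_k)^2\le c_0\|\hat m\|_2^2$;*

*(b) $\|\hat m'\|_{2p}^{2p}\le c_0^2\|\hat m\|_{2p}^{2p}$;*

*(c) if $\sup_km'(J_k)\le\vartheta$, then $\|\hat m'\|_2^2\le c_0p\vartheta^2+c_0(c_0p^2/p!)^{1/p}\|\hat m\|_{2p}^2$.*

*Proof.* For $S>0$,
$$\frac1S\int_{-S}^S\Big(1-\frac{|t|}S\Big)|\hat m(t)|^2dt=\iint\Big(\frac{\sin(S(\lambda-\lambda')/2)}{S(\lambda-\lambda')/2}\Big)^2m(d\lambda)m(d\lambda').$$
For $S=T$, the left side is at most $2\|\hat m\|_2^2$ and the right side is at least $\frac12\sum_km(J_k)^2$. For $S=2T$, the left side is at least $\frac12\|\hat m\|_2^2$ and the right side is at most
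$$c\sum_{k,l}\frac{m(J_k)m(J_l)}{1+(k-l)^2}\le c\sum_km(J_k)^2.$$
This proves (a). Applying (a) to the convolution powers $m'^{*p}\le m^{*p}$ proves (b).

For (c), put $s_k=m'(J_k)$ and $t_j=\sum_{k_1+\dots+k_p=j}s_{k_1}\cdots s_{k_p}$. Then $t_j\le m^{*p}(J_j\cup\dots\cup J_{j+p-1})$. By the Cauchy–Schwarz inequality and (a),
$$\sum_jt_j^2\le c_0p^2\|\hat m\|_{2p}^{2p}.$$
Now expand $\sum_jt_j^2$, and keep only the terms that pair a tuple of distinct indices with one of its permutations. This gives
$$\sum_jt_j^2\ge p!\sum_{k_1,\dots,k_p\text{ distinct}}s_{k_1}^2\cdots s_{k_p}^2\ge p!\Big(\sum_ks_k^2-p\vartheta^2\Big)_+^p.$$
The two bounds and (a) prove (c). $\square$

The extraction below follows the pattern of profile decompositions (Gérard 1998). Compact groups serve as limit objects in a similar way in Szegedy (2018).

**Lemma 3.3.** *Under (C2), every subsequence has a further subsequence with a profile.*

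*Proof.* By (3.1) and Lemma 3.2(a), $\sum_km_n(J_k)^2\le c$. Let $\lambda_{j,n}$ be the left endpoint of the interval $J_k$ with the $j$-th largest $m_n$-mass, with ties broken arbitrarily. Every interval other than the first $j$ has mass at most $(c/j)^{1/2}$.

Let $V$ be the $\mathbb Q$-vector space with basis $v_1,v_2,\dots,w_1,w_2,\dots$. Define linear maps $\ell_n:V\to\mathbb R$ by $\ell_n(v_j)=\lambda_{j,n}$ and $\ell_n(w_j)=T^j$. Since $V$ is countable, we may pass to a subsequence along which $T|\ell_n(v)|$ converges in $[0,\infty]$ for all $v$.

The vectors with a finite limit form a subspace $V_0$, which meets the span of the $w_j$ only in $0$. A complement of $V_0$ therefore has countably infinite dimension. Identify it with $\Gamma$, and let $\omega_n$ be the restriction of $\ell_n$ to it. Then (P1) holds.

Moreover, $\lambda_{j,n}=\omega_n(\gamma_j)+O(1/T)$, where $\gamma_j$ is the component of $v_j$ in $\Gamma$. So for each $j$ there is a box $C$ such that $S_n(C)$ contains the first $j$ intervals for all large $n$. This gives (P3).

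Finally, the measures $\nu_{n,\gamma}$ have bounded mass on unit intervals, so a diagonal subsequence satisfies (P2). The limit is symmetric because $m_n$ is. $\square$

Define a homomorphism $y_n:\mathbb R\to\mathbb R\times\mathbb G$ by
$$y_n(t)=\big(t/T,\ \gamma\mapsto e^{it\omega_n(\gamma)}\big).$$
Under (P1), every continuous $f$ on $D$ satisfies
$$\frac1T\int_0^Tf(y_n(t))\,dt\to\int_Df\,dy.\tag{3.3}$$
For $f(s,g)=f_0(s)g(\gamma)$ this follows from the Riemann–Lebesgue lemma. Such functions span a dense subspace by the Stone–Weierstrass theorem.

**Lemma 3.4.** *Assume (A1) and (C2), and let $\nu$ be a profile. Then $\nu\in\mathcal N$ and*
$$|\nu|\le\sup_p\limsup_n\|\hat m_n\|_{2p}.\tag{3.4}$$
*For boxes $C_j\uparrow\mathbb R\times\Gamma$ with $\nu$-null boundaries,*
$$\lim_{j\to\infty}\Delta(C_j)=0,\qquad\text{where }\Delta(C)=\limsup_n\|\hat m_n-K_C\circ y_n\|_2.\tag{3.5}$$
*Furthermore,*
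$$\omega_n(\gamma)=o(u^{2/\alpha})\quad\text{whenever }\nu(\mathbb R\times\{\gamma\})>0.\tag{3.6}$$

*Proof.* Let $C=[-R,R]\times\Phi$ have null boundary. By (P1), for large $n$ the restriction of $m_n$ to $S_n(C)$ has Fourier transform
$$\sum_{\gamma\in\Phi}e^{it\omega_n(\gamma)}\int_{[-R,R]}e^{i\tau t/T}\nu_{n,\gamma}(d\tau).$$
By (P2), this equals $K_C(y_n(t))+o(1)$ uniformly on $[0,T]$. Lemma 3.2(b) and (3.3) now give
$$\int_DK_C^{2p}dy\le c_0^2\limsup_n\|\hat m_n\|_{2p}^{2p}.$$
Approximating $R$ from above extends this to all boxes. Summing the exponential series and using (3.1) with $2A$ in place of $A$ shows that $\nu\in\mathcal N$. Taking $2p$-th roots and letting $p\to\infty$ gives (3.4), because $\nu(C)=\max_D|K_C|$.

Next apply Lemma 3.2(c) to the restriction of $m_n$ to the complement of $S_n(C_j)$. By (P3) and (3.1), there are $\vartheta_j\to0$ such that
$$\Delta(C_j)^2\le c_0p\vartheta_j^2+c_0(c_0p^2c_A)^{1/p}A^{-1}.$$
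Letting $j\to\infty$, then $p\to\infty$, and then $A\to\infty$ proves (3.5).

For (3.6), let $\tilde m_n$ be the image of $m_n$ under $\lambda\mapsto\lambda L^{-1/\alpha}$. By (A1),
$$\int(1-\cos\lambda t)\,\tilde m_n(d\lambda)=L\big(1-r_n(tL^{-1/\alpha})\big)\to|t|^\alpha.$$
So the compound Poisson laws with jump measures $\tilde m_n$ converge to a symmetric $\alpha$-stable law. Its Lévy measure $\Pi$ has no atoms, and is zero if $\alpha=2$. By Sato (1999, Theorem 8.7), $\int f\,d\tilde m_n\to\int f\,d\Pi$ for every bounded continuous $f$ that vanishes near $0$.

If $\nu(\mathbb R\times\{\gamma\})>0$, then $\tilde m_n$ gives mass bounded away from zero to an interval of length $o(1)$ around $\omega_n(\gamma)L^{-1/\alpha}$. A finite non-zero limit point of this sequence would be an atom of $\Pi$. An infinite one would contradict $\lim_{R\to\infty}\Pi\{|\lambda|>R\}=0$. This proves (3.6). $\square$

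The frequencies $\omega_n(\gamma)$ may be unbounded, so we need a version of (1.1) for rapidly varying levels.

**Lemma 3.5.** *Assume (A1) and (A2). Let $h>0$, $h_n\to0$ and $h_nu^{2/\alpha}\to\infty$. Let $f_n^\pm$ be uniformly bounded continuous functions on $[0,h]$ with $\sup_{|t-s|\le h_n}|f_n^\pm(t)-f_n^\pm(s)|\to0$. Then the probability that $\pm X_n(t)>u+f_n^\pm(t)/u$ for some $t\in[0,h]$ and some sign equals*
$$\mu(u)\Big(\int_0^h\big(e^{-f_n^+(t)}+e^{-f_n^-(t)}\big)dt+o(1)\Big).$$

*Proof.* Decreasing $h_n$ slightly, we may assume that $h/h_n$ is an integer. Let $v=u+O(1/u)$ and $\psi_n(v)=\mathbb P\{\sup_{[0,h_n]}X_n>v\}$.

Let $Y$ be a standard stationary Gaussian process with correlation $e^{-|t|^\alpha}$. Pickands' lemma (Piterbarg 1996, Lemma D.1) states that
$$\mathbb P\Big\{\sup_{[0,\lambda v^{-2/\alpha}]}Y>v\Big\}\sim\mathcal H_\alpha(\lambda)\Psi(v)$$
for fixed $\lambda>0$, where $\mathcal H_\alpha(\lambda)/\lambda\to\mathcal H_\alpha$ as $\lambda\to\infty$. For $b>1$ and large $n$, (A1) gives $r_n(t)\ge e^{-|bt|^\alpha}$ on $[0,h_n]$. Slepian's inequality then yields $\psi_n(v)\le\mathbb P\{\sup_{[0,bh_n]}Y>v\}$. Cover $[0,bh_n]$ by intervals of length $\lambda v^{-2/\alpha}$, and let $n\to\infty$, $\lambda\to\infty$ and $b\downarrow1$ in turn. We get $\psi_n(v)\le(1+o(1))h_n\mu(v)$.

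Split $[0,h]$ into intervals of length $h_n$. Let $N(v)$ count the pairs (interval, sign) for which $\pm X_n$ exceeds $v$ on the interval. By (1.1),
$$(2h+o(1))\mu(v)=\mathbb P\{N(v)\ge1\}\le\mathbb EN(v)=\frac{2h}{h_n}\psi_n(v)\le(2h+o(1))\mu(v).$$
Hence $\psi_n(v)\sim h_n\mu(v)$ and $\mathbb E(N(v)-1)_+=o(\mu(u))$. Since the sequence $v$ was arbitrary, both statements hold uniformly in $|v-u|\le B/u$ for any fixed $B$.

Now give each pair its own level in this range, and let $N'$ be the resulting count. As $N'\le N(u-B/u)$,
$$\mathbb P\{N'\ge1\}=\mathbb EN'-\mathbb E(N'-1)_+=\mathbb EN'+o(\mu(u)).$$
The lemma follows on replacing $f_n^\pm$ on each interval first by its minimum and then by its maximum. $\square$

**Lemma 3.6.** *Let $Y$ be a standard stationary Gaussian process whose correlation function satisfies $1-\varrho(t)\le2|t|^\alpha$ for $|t|\le2u^{-2/\alpha}$. Let $a,\varepsilon\in(0,1)$, $q=au^{-2/\alpha}$ and $|v-u|\le B/u$. For large $u$,*
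$$\mathbb P\Big\{Y(0)\le v-\varepsilon/u,\ \sup_{|t|\le q}Y(t)>v\Big\}\le c'\Psi(u)\exp(-c''\varepsilon^2a^{-\alpha}),$$
*where $c',c''>0$ depend only on $\alpha$ and $B$.*

*Proof.* The process $\tilde Y(t)=Y(t)-\varrho(t)Y(0)$ is independent of $Y(0)$ and vanishes at $0$. On $[-q,q]$ it satisfies $\mathbb E(\tilde Y(t)-\tilde Y(s))^2\le4|t-s|^\alpha$. Put $S=u\sup_{|t|\le q}\tilde Y(t)$. Apply Dudley's bound and the Borell–TIS inequality (Adler and Taylor 2007) to $a^{-\alpha/2}u\tilde Y(qt)$, $|t|\le1$. This gives
$$\mathbb P\{S>z\}\le c\exp(-z^2a^{-\alpha}/c),\qquad z\ge0.$$

Since $0\le\varrho\le1$ on $[-q,q]$, the event in the lemma implies $S>\varepsilon$ and $Y(0)_+>v-S/u$. For all $z\ge0$ we have $\mathbb P\{Y(0)_+>v-z/u\}\le c\Psi(u)e^{2z}$. Indeed, Mills' inequality gives this for $z\le u^2/2$, and otherwise $\Psi(u)e^{2z}\ge1$. The probability in the lemma is therefore at most
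$$c\Psi(u)\,\mathbb E\big[e^{2S}1_{\{S>\varepsilon\}}\big]\le c\Psi(u)\big(\mathbb Ee^{4S}\big)^{1/2}\mathbb P\{S>\varepsilon\}^{1/2},$$
and the tail bound for $S$ completes the proof. $\square$

From here to the end of the proof of Theorem 2.1(ii) we assume (A1), (A2), (C1) and (C2). About $\nu$ and $\omega_n$ we use only that $\nu\in\mathcal N$ and that (P1), (3.5) and (3.6) hold.

We adapt the comparison process of Mittal and Ylvisaker (1975) and Tan et al. (2012), putting a random field in place of their normal variable. Fix $x_\pm$, a box $C$, and $a,\delta,\varepsilon\in(0,1)$. Constants $c$ below do not depend on $C,a,\delta$ or $\varepsilon$. Put
$$B=\max|x_\pm|+1,\quad q=au^{-2/\alpha},\quad\sigma^2=\nu(C),\quad\rho=\sigma^2/L,\quad k_n=K_C\circ y_n.$$
Let $I_j=[j-1+\delta,j]$ for $1\le j\le\lfloor T\rfloor$, and $I=\bigcup_jI_j$. Take independent copies $X_n^{(j)}$ of $X_n$, independent of $G_C$. For large $n$ define
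$$\xi_n(t)=\sqrt{1-\rho}\,X_n^{(j)}(t)+L^{-1/2}G_C(y_n(t)),\qquad t\in I_j.$$
Its correlation at lag $t$ is $\varrho_n(t)=(1-\rho)r_n(t)+k_n(t)/L$ within a block $I_j$, and $k_n(t)/L$ between different blocks.

By (3.6), there are $1\le\Omega_n=o(u^{2/\alpha})$ with $|\omega_n(\gamma)|+|\tau|/T\le\Omega_n$ on the support of $\nu|_C$. Thus
$$0\le\sigma^2-k_n(t)\le\sigma^2\Omega_n^2t^2/2.\tag{3.7}$$
For a process $Y$ and a set $U$, let $\mathcal A(Y,U,z)$ be the event that $\pm Y(t)\le u+(x_\pm+z)/u$ for all $t\in U$ and both signs.

**Lemma 3.7.** *There are grids $Q=\bigcup_j\big(I_j\cap q(\theta_j+\mathbb Z)\big)$, with shifts $\theta_j\in[0,1)$ depending on $n$, such that for $|z|\le1$*
$$\limsup_n\big|\mathbb P\mathcal A(X_n,Q,z)-\mathbb P\mathcal A(\xi_n,Q,z)\big|\le ca^{-2}\Delta(C).$$

*Proof.* Put $v=u-B/u$. By the two-sided normal comparison lemma (Leadbetter et al. 1983, Lemma 11.1.2), the difference is at most an absolute constant times
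$$\sum_{s,t\in Q,\ s<t}\frac{d(s,t)}{\sqrt{1-w(s,t)^2}}\exp\Big(-\frac{v^2}{1+w(s,t)}\Big).\tag{3.8}$$
Here $d$ is the absolute difference of the two correlations, and $w$ is the larger of their absolute values. From $T\mu(u)\to1$ we get
$$e^{-v^2/2}\le c\,uq/(aT).\tag{3.9}$$

*Pairs in the same block.* At lag $lq$ we have $d=L^{-1}|\sigma^2r_n(lq)-k_n(lq)|$. By (A1) and (A2), for large $n$,
$$1-w\ge(1-\rho)(1-|r_n(lq)|)\ge c(la)^\alpha u^{-2}.$$
Also $1/(1+w)\ge1/2+(1-w)/4$, and there are at most $2T/q$ pairs with a given lag. By (3.9), these pairs contribute at most
$$ca^{-1-\alpha/2}\sum_{l\ge1}|\sigma^2r_n(lq)-k_n(lq)|\,e^{-c(la)^\alpha},$$
whatever the shifts. This tends to $0$ by (A1), (3.7) and dominated convergence.

*Pairs in different blocks.* The summand in (3.8) is now a function $f(t-s)$ of the lag. Average over independent uniform shifts $\theta_j$. The mean contribution is at most $Tq^{-2}\int_\delta^Tf(t)\,dt$, and we choose shifts for which the contribution does not exceed its mean.

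Take $w_1\in(0,1)$ with $(1+\beta)(1+w_1)<2$. By (A2) and (C1), there are $w_0<1$ and $t_0\ge1$ such that, for large $n$, $w\le w_0$ at lags in $[\delta,t_0]$ and $w\le w_1$ at lags in $[t_0,T]$. The lags in $[\delta,t_0]$ and in $E_n\cap[t_0,T]$ therefore contribute at most
$$T^{1-2/(1+w_0)+o(1)}+T^{1+\beta-2/(1+w_1)+o(1)}\to0.$$
For the remaining lags use $1/(1+w)\ge1-w$, $v^2\le2L$ and (3.9). They contribute at most
$$\frac c{a^2T}\int_{[0,T]\setminus E_n}|\hat m_n-k_n|\big(e^{2|\hat m_n|}+e^{2|k_n|}\big)dt.$$
By (C2), $T^{-1}\int_{[0,T]\setminus E_n}e^{4|\hat m_n|}dt$ is bounded. By (3.3), $T^{-1}\int_0^Te^{4|k_n|}dt$ tends to $\int_De^{4|K_C|}dy$, which is bounded uniformly in $C$ because $\nu\in\mathcal N$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**Lemma 3.8.** *For $|z|\le1$,*
$$\limsup_n\big|\mathbb P\mathcal A(\xi_n,I,z)-\Lambda_{\nu|C}(x_++z,x_-+z)\big|\le c\delta.$$

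*Proof.* Condition on $G_C$. The event says that $\pm X_n^{(j)}(t)\le u+f_n^\pm(t)/u$ on each $I_j$, for continuous functions with
$$f_n^\pm(t)=x_\pm+z+\sigma^2/2\mp G_C(y_n(t))+o(1)$$
uniformly on $[0,T]$. Put $h_n=(\Omega_nu^{2/\alpha})^{-1/2}$, so that $h_n\Omega_n\to0$ and $h_nu^{2/\alpha}\to\infty$. By (3.2), the $f_n^\pm$ are uniformly bounded, and their oscillation over intervals of length $h_n$ tends to $0$ uniformly.

Lemma 3.5 applies to any sequence of blocks, and hence uniformly to all blocks. The blocks are conditionally independent and $T\mu(u)\to1$. So the conditional probability is
$$\exp\Big(-\sum_\pm e^{-x_\pm-z}\,\frac1T\int_Ie^{\pm G_C(y_n(t))-\sigma^2/2}dt\Big)+o(1).$$
Replacing $I$ by $[0,T]$ adds to each normalised integral a non-negative variable of mean at most $\delta+1/T$. After this replacement the integrals converge to $Z_C^\pm$, by (3.3). Taking expectations and using dominated convergence proves the lemma. $\square$

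*Proof of Theorem 2.1.* (i) Lemmas 3.3 and 3.4 give the existence of a profile and its membership in $\mathcal N$. Under (B$_\kappa$), for each $b\in(0,1)$ we have $|\hat m_n|\le2\kappa/b+o(1)$ on $[T^b,T]$, and $|\hat m_n|\le L$ on $[0,T^b]$. Hence $\limsup_n\|\hat m_n\|_{2p}\le2\kappa$, and (3.4) gives $|\nu|\le2\kappa$.

(ii) By (A1) and (3.7), both $r_n$ and $\varrho_n$ satisfy the hypothesis of Lemma 3.6 for large $n$. Every point of $I_j$ is within $q$ of $Q\cap I_j$, and $Q$ has at most $2T/q\le c/(a\Psi(u))$ points. Thus, for $Y=X_n$ or $Y=\xi_n$ and $|z|\le1$,
$$\mathbb P\mathcal A(Y,Q,z-\varepsilon)\le\mathbb P\mathcal A(Y,I,z)+\zeta,\qquad\zeta=ca^{-1}\exp(-c''\varepsilon^2a^{-\alpha}).$$
By (1.1), $|X_n|$ exceeds $u-B/u$ on $[0,T]\setminus I$ with probability at most $c\delta+o(1)$. Put $P_n=\mathbb P\mathcal A(X_n,[0,T],0)$. With Lemma 3.7 we obtain
$$P_n\le\mathbb P\mathcal A(X_n,Q,0)\le\mathbb P\mathcal A(\xi_n,I,\varepsilon)+\zeta+ca^{-2}\Delta(C)+o(1)$$
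and
$$\begin{aligned}P_n&\ge\mathbb P\mathcal A(X_n,Q,-\varepsilon)-\zeta-c\delta-o(1)\\&\ge\mathbb P\mathcal A(\xi_n,I,-\varepsilon)-\zeta-c\delta-ca^{-2}\Delta(C)-o(1).\end{aligned}$$
Let $n\to\infty$, using Lemma 3.8. Next let $C=C_j\uparrow\mathbb R\times\Gamma$, using (3.5) and Lemma 3.1. Then let $a\downarrow0$, and finally $\delta,\varepsilon\downarrow0$. This gives $P_n\to\Lambda_\nu(x_+,x_-)$.

Since $u/a_T\to1$, the pair $(M_n^+,M_n^-)$ converges in law to $\Lambda_\nu$. The convergence of distribution functions is uniform because $\Lambda_\nu$ is continuous. $\square$

From now on let $\ell(\gamma)=\sum_i\gamma_i\pi^{i-1}$. This $\mathbb Q$-linear map is injective because $\pi$ is transcendental.

To check Remark 2.1(b), note that (B$_\kappa$) holds with $\kappa=r$. Take $\omega_n=\lambda\ell$ and $\nu=r(\delta_{(0,e_1)}+\delta_{(0,-e_1)})$. Then $K_\nu(y_n(t))=2r\cos\lambda t$, so (P1), (3.5) and (3.6) hold and the preceding proof applies. Here $Z_\nu^\pm=e^{-r}\mathcal B(\sqrt{2r}\,\mathcal R)$.

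Theorem 2.2 and Proposition 2.4 rest on the following construction.

**Lemma 3.9.** *Let $\nu_n$ be finite symmetric measures, each supported in a box. There are $T(n)\to\infty$ and processes satisfying (A1), (A2) and (C1) such that*
$$\sup_x|\mathbb P\{M_n\le x\}-\Lambda_{\nu_n}(x)|\to0$$
*and, for every $A\in\mathbb N$,*
$$\frac1T\int_{\sqrt T}^Te^{A\hat m_n^2}dt-\int_De^{AK_{\nu_n}^2}dy\to0.$$

*Proof.* Let $\nu$ be finite, symmetric and supported in a box. Take $T\ge3$ so large that $|T^{-1/2}\ell(\gamma)+\tau/T|\le1$ on its support and $|\nu|\le\log T$. Define
$$d_{\nu,T}(t)=\frac{\exp(-t^2/(T\log T)^2)}{2\log T}\int\cos\big(t(T^{-1/2}\ell(\gamma)+\tau/T)\big)\,\nu(d\tau,d\gamma)$$
and
$$r_{\nu,T}(t)=(1-d_{\nu,T}(0))e^{-|t|^\alpha}+d_{\nu,T}(t).$$
The function $d=d_{\nu,T}$ is positive definite. Its spectral measure, multiplied by $2\log T$, is the image of $\nu$ under $(\tau,\gamma)\mapsto T^{-1/2}\ell(\gamma)+\tau/T$, convolved with a centred normal law of variance $2/(T\log T)^2$. In particular,
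$$|d|\le d(0)\le\tfrac12,\qquad|d''(0)|\le2d(0),\qquad d(0)-d(t)=\tfrac12|d''(0)|t^2+O(t^4),$$
with an absolute implied constant. So $r_{\nu,T}$ is the correlation function of a standard process, and any sequence of such functions with $d(0)\to0$ satisfies (A1), (A2) and (C1).

Now fix $\nu$ and let $T\to\infty$ along any sequence. Since $e^{-|t|^\alpha}$ has a bounded spectral density, the description of the spectral measure shows that $\nu$ is a profile, with $\omega_n=T^{-1/2}\ell$. Also $\hat m_n-K_\nu\circ y_n\to0$ uniformly on $[\sqrt T,T]$, so (C2) holds. Theorem 2.1 and (3.3) give both assertions for this fixed $\nu$.

For the given sequence, take $r_n=r_{\nu_n,T(n)}$. Choose $T(n)\ge n$ so large that $d_{\nu_n,T(n)}(0)$ and the errors in both assertions, for $A\le n$, are at most $1/n$. $\square$

*Proof of Theorem 2.2.* Theorem 2.1 shows that no other laws occur. For (i), apply Lemma 3.9 to $\nu_n=\nu|_{C_n}$, with boxes $C_n\uparrow\mathbb R\times\Gamma$. Then (C2) holds because $\nu\in\mathcal N$, and the limit law is $\Lambda_\nu$ by Lemma 3.1.

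For (ii), consider the symmetric measures of mass at most $2\kappa$ that are supported in a box. Choose countably many of them whose laws $\Lambda_\nu$ are weakly dense among the laws of all such measures. List them as $\nu_1,\nu_2,\dots$, repeating each infinitely often. Choose $T_j$ so large that $d_j=d_{\nu_j,T_j}$ is defined and
$$\log T_{j+1}\ge T_j,\qquad\sum_j\kappa/\log T_j\le1/4.$$
Put $d=\sum_jd_j$ and $r(t)=(1-d(0))e^{-b|t|^\alpha}+d(t)$. Since $d(0)\le1/4$ and $|d''(0)|\le1/2$, there is $b>0$ for which $1-r(t)\sim|t|^\alpha$ as $t\to0$. The process $X$ with this correlation function satisfies (A1) and (A2).

To check (B$_\kappa$), let $T_{j-1}\log^2T_{j-1}<t\le T_j\log^2T_j$. Then
$$\sum_{i\ge j}|d_i(t)|\log t\le\kappa+o(1).$$
With $z=t/(T_{j-1}\log T_{j-1})\ge\log T_{j-1}$ we have $\log t\le3z$, and so
$$\sum_{i<j}|d_i(t)|\log t\le3ze^{-z^2}\to0.$$

Now let $T=T_j$ run through the indices for which $\nu_j$ equals a given $\nu$ in the list, and multiply the spectral measure by $2\log T_j$. The terms with $i>j$ then have total mass at most $2\kappa\sum_{i>j}\log T_j/\log T_i\to0$. The terms with $i<j$ and the term containing $e^{-b|t|^\alpha}$ together have a density of size $O(\log^3T_j)$, so they give mass $o(1)$ to every interval of length $1/T_j$. Only $d_j$ affects (P2) and (P3). Hence $\nu$ is a profile, and $\Lambda_\nu$ is a limit law of $X$.

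The set of limit laws of $X$ is weakly closed. By density and Lemma 3.1, it contains every $\Lambda_\nu$ with $|\nu|\le2\kappa$. $\square$

For the last two results we need to bound $|\nu|$ in terms of the limit law. The function $\Lambda_\nu(x)$ determines the Laplace transform, and hence the law, of $Z_\nu=Z_\nu^++Z_\nu^-$.

**Lemma 3.10.** *If $\nu\in\mathcal N$ and $\mathbb EZ_\nu^p\le2^pe^{sp(p-1)/2}$ for all $p\in\mathbb N$, then $|\nu|\le s$.*

*Proof.* Given a box $C$ and $\varepsilon>0$, choose $U\subset D$ of measure $|U|>0$ such that $K_C(y-y')\ge\nu(C)-\varepsilon$ for $y,y'\in U$. By Jensen's inequality,
$$\mathbb EZ_\nu^p\ge\mathbb E(Z_C^+)^p=\int_{D^p}\exp\Big(\sum_{i<j}K_C(y_i-y_j)\Big)dy_1\cdots dy_p\ge|U|^pe^{(\nu(C)-\varepsilon)p(p-1)/2}.$$
Letting $p\to\infty$ gives $\nu(C)-\varepsilon\le s$. $\square$

*Proof of Theorem 2.3.* By Theorem 2.1(i), it suffices to argue along a subsequence with a profile $\nu$. If $\nu$ is finite, then $K_{C_j}\to K_\nu$ uniformly, so (3.3) and (3.5) give
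$$\lim_n\|\hat m_n-2r\|_1=\int_D|K_\nu-2r|\,dy.\tag{3.10}$$

Suppose that (2.3) holds. By (3.1) and Hölder's inequality, $\|\hat m_n-2r\|_{2p}\to0$ for every $p$. So $\nu$ is finite by (3.4), and $K_\nu=2r$ on $D$ by (3.10). For each $y\in D$, the variable $G_\nu(y)$ then equals $G_\nu(0)$ almost surely, and this has variance $2r$. Hence $\Lambda_\nu=\Lambda_r$.

Conversely, suppose that $\Lambda_\nu=\Lambda_r$. Then $Z_\nu$ has the law of $2e^{-r}\cosh(\sqrt{2r}\,\mathcal W)$. By convexity, $\mathbb EZ_\nu^p\le2^pe^{rp(p-1)}$. Lemma 3.10 gives $|\nu|\le2r$, so $K_\nu$ is continuous and $|K_\nu|\le2r$. Comparing second moments, we find
$$4\cosh2r=\mathbb EZ_\nu^2=4\iint_{D^2}\cosh K_\nu(y-y')\,dy\,dy'.$$
Therefore $|K_\nu|=2r$ on $D$. Since $D$ is connected and $K_\nu(0)\ge0$, we get $K_\nu=2r$ on $D$. Now (3.10) gives (2.3). $\square$

*Proof of Proposition 2.4.* We may assume that $A\in\mathbb N$. Choose $b>0$ with $2Ab^2<1$, put $\epsilon_n=b/\sqrt n$, and apply Lemma 3.9 to
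$$\nu_n=\frac{\epsilon_n}2\sum_{j=1}^n\big(\delta_{(0,e_j)}+\delta_{(0,-e_j)}\big).$$
Under Haar measure the variables $g(e_j)=e^{i\phi_j}$ are independent and uniform on the circle, and $K_{\nu_n}=\epsilon_n\sum_{j\le n}\cos\phi_j$. Thus $\int_De^{zK_{\nu_n}}dy\le e^{z^2b^2/2}$ for real $z$. Putting $z=\sqrt{2A}\,\mathcal W$ and taking expectations gives
$$\int_De^{AK_{\nu_n}^2}dy\le(1-2Ab^2)^{-1/2}.$$
So (2.1) holds for this $A$.

With independent copies $\mathcal R_j$ of $\mathcal R$, we have
$$Z_{\nu_n}^+=Z_{\nu_n}^-=\prod_{j=1}^ne^{-\epsilon_n/2}\mathcal B(\sqrt{\epsilon_n}\,\mathcal R_j).$$
On the real line, $\log\mathcal B(z)=z^2/4-z^4/64+O(z^6)$. Also $\mathbb E\mathcal R^2=2$ and $\mathbb E\mathcal R^4=8$. By the central limit theorem and the law of large numbers,
$$\log Z_{\nu_n}^\pm=\frac{\epsilon_n}4\sum_{j\le n}(\mathcal R_j^2-2)-\frac{\epsilon_n^2}{64}\sum_{j\le n}\mathcal R_j^4+O\Big(\epsilon_n^3\sum_{j\le n}\mathcal R_j^6\Big)$$
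converges in law to $b\mathcal W/2-b^2/8$. Hence $M_n$ has the limit law $\mathbb E\exp(-e^{-x}Z)$, where $Z=2e^{b\mathcal W/2-b^2/8}$.

Suppose that this law equals $\Lambda_\nu$ for some $\nu\in\mathcal N$. Since $\mathbb EZ^p=2^pe^{b^2p(p-1)/8}$, Lemma 3.10 shows that $\nu$ is finite. Then
$$Z_\nu=2e^{-|\nu|/2}\int_D\cosh G_\nu\,dy\ge2e^{-|\nu|/2}.$$
But $Z$ is not bounded away from zero, which is a contradiction. $\square$
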